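# Exact Join Trees: The Price of Doing without Covering

Claude

*Autonomous unpublished manuscript*

## Abstract

Local computation is simplest on a join tree in which every label equals the domain of the combination of the factors assigned to its node. We call such a tree *exact*. The usual constructions give only covering join trees, which must be filled with neutral elements or processed by adapted algorithms. We ask whether covering can be avoided by merely regrouping the factors, each being used once, and at what price. Suppose that every factor has at most $k\ge2$ variables and that some covering join tree has labels of at most $w$ variables. We show that there is an exact join tree with labels of at most $20wk^2$ variables, and that the order $wk^2$ is optimal in the worst case for all $2\le k\le w$. We also determine how much an exact join tree must branch. With $k+2$ neighbors per node, labels of at most $33wk^4$ variables suffice. With $k+1$ neighbors there is no bound in terms of $w$ and $k$. In particular, no such bound holds for binary exact join trees, even for factors of two variables.

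## 1 Introduction

Local computation obtains the marginals of a combination of valuations by passing messages on a join tree (Shenoy & Shafer, 1990; Kohlas, 2003). In its basic form it expects on every node a valuation whose domain is the label of that node. The join trees found in practice only cover the domains of the factors. The classical remedy fills the nodes with neutral elements, which may be infinite objects or may not exist. Schneuwly, Pouly and Kohlas (2004) showed how to adapt the architectures to covering join trees instead; see also (Pouly et al., 2011).

Both remedies start from the premise that covering usually cannot be avoided. We examine this premise. Combining all factors on a single node does avoid covering, so the question is whether it can be avoided *with small labels*. Section 2 makes this precise. Section 3 shows that it can, with a bound that depends neither on the number of factors nor on the number of factors in which a variable occurs. Section 4 proves that this bound, of order $wk^2$, is optimal up to a constant. Covering can therefore reduce the label size from order $w^3$ to $w$, and never by more. Section 5 shows that $k+2$ is the least number of neighbors per node for which any bound exists. Section 6 draws consequences for queries and for graphs.

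Merging relations to make a query acyclic is an old idea in database theory (Kambayashi et al., 1982). Query decompositions (Chekuri & Rajaraman, 2000) also build nodes from given relations, but may repeat a relation, which is harmless only because the join is idempotent.

The closest results come from graph theory. Wood (2025) proved that a graph of treewidth $t$ has a tree decomposition of width at most $14t+13$ and degree at most 6 in which each vertex $v$ lies in at most $\deg(v)+1$ bags. Bodlaender et al. (2026) study the resulting trade-off. These results treat factors of two variables and do not require exactness.

When every variable occurs in at most two factors, exact join trees amount to *tree-partitions* of a graph. For treewidth $t$ and maximum degree $\Delta$, parts of size $O(t\Delta)$ suffice (Ding & Oporowski, 1995) and may be needed (Wood, 2009). Distel et al. (2026) attain this size on a tree of degree at most $4\Delta-1$, and show that degree at least $\Delta$ may be needed. They also prove that the bound $O(t\Delta^2)$ of Bodlaender (1999) for the related domino treewidth is tight. In this correspondence, however, our $w$ measures the line graph and can be as large as $(t+1)\Delta$. The lower bounds for tree-partitions thus give only labels of order $wk$ and degree $k$.

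Our upper bound adapts the recursive separator method of these papers to arbitrary factorizations. The two lower bounds require different constructions.

## 2 Join Trees & Factorizations

We need only two properties of a valuation algebra: combination $\otimes$ is associative and commutative, and the domains satisfy $d(\phi\otimes\psi)=d(\phi)\cup d(\psi)$. Consider a factorization

$$\phi=\phi_1\otimes\phi_2\otimes\cdots\otimes\phi_n$$

with finite domains $s_j=d(\phi_j)$. Its *arity* is $\max_j|s_j|$. We identify a factor with its index and write $d(J)=\bigcup_{j\in J}s_j$ for a set $J$ of factors.

**Definition 1** A *join tree* is a tree with node set $V$ and a set of variables $\lambda(i)$ on every node $i$, such that the nodes whose labels contain a given variable are connected (the *running intersection property*). Its *width* is $\max_i|\lambda(i)|$. Its *degree* is the largest number of neighbors of a node.

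**Definition 2** A join tree with an assignment mapping $a:\{1,\dots,n\}\to V$ is

- *covering*, if $s_j\subseteq\lambda(a(j))$ for every factor $j$;
- *exact*, if $\lambda(i)=d(a^{-1}(i))$ for every node $i$.

The least width of a covering join tree is the treewidth plus one. On an exact join tree with surjective $a$, the valuations $\psi_i=\bigotimes_{a(j)=i}\phi_j$ satisfy

$$\phi=\bigotimes_{i\in V}\psi_i,\qquad d(\psi_i)=\lambda(i).$$

All nodes are then full from the start, and neither neutral elements nor an adjoined identity are used. Our constructions give surjective assignments. The lower bounds also allow nodes without factors.

**Example 1:** Take the six domains $\{A,B\}$, $\{B,C\}$, $\{C,D\}$, $\{D,E\}$, $\{E,F\}$, $\{F,A\}$. The path with labels $ABC$, $ACD$, $ADE$, $AEF$ covers them. No assignment makes it exact, because $A$ lies in four labels but in only two factors. The path with labels $FAB$, $BCEF$, $CDE$ is exact, with two factors on each node.

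Exactness depends only on the domains, so we specify factorizations by listing domains. One source of them will be used repeatedly.

**Definition 3** A *factorization of a graph* $G$ has one factor for each vertex. Its domain consists of the incident edges, regarded as variables, and possibly of private variables that occur nowhere else. A *tree-partition* of $G$ is a mapping of its vertices to the nodes of a tree that sends adjacent vertices to equal or neighboring nodes.

In an exact join tree for a factorization of $G$, an edge of $G$ belongs only to the labels of the nodes carrying its two ends. By the running intersection property these nodes are equal or neighbors. Hence **the assignment mapping is a tree-partition of $G$**.

Rooted trees are drawn with the root on top. The *successors* of a node are its neighbors below it.

## 3 Constructing Exact Join Trees

We first show that covering can always be avoided at bounded cost. A single query can be accommodated at the same time.

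**Theorem 1** *Let $k\ge2$ and $w\ge1$. Suppose that a factorization of arity at most $k$ has a covering join tree of width at most $w$, and let $x\subseteq d(\phi)$ with $|x|\le w$. Then it has exact join trees of the following two kinds, each with a surjective assignment mapping and a label containing $x$:*

1. *degree at most $6k+1$, at most $20wk$ factors per node, and width at most $20wk^2$;*
2. *degree at most $k+2$, at most $33wk^3$ factors per node, and width at most $33wk^4$.*

*Both can be computed from the covering join tree in polynomial time.*

The proof uses two lemmas, under the hypotheses of the theorem. The first splits a set of factors into clusters that share few variables.

**Lemma 1** *Let $M\subseteq I$ be non-empty sets of factors and let $q\ge1$ be an integer. For $J\subseteq I$ put*

$$\partial J=d(J)\cap d(I\setminus J),\qquad \ell(J)=|M\cap J|+|\partial J|.$$

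*Then $I$ can be partitioned into clusters such that*

1. *the set $Y$ of variables occurring in more than one cluster satisfies $|Y|\le|M|/q$;*
2. *every cluster $J$ satisfies $\ell(J)\le(2q+3)w$;*
3. *the sum of $\ell(J)$ over all clusters is at most $(1+2/q)|M|$.*

*Proof.* Root the covering join tree and attach each $j\in I$ to $a(j)$ as a new leaf with label $s_j$. Delete the subtrees containing no such leaf. Replace nodes with more than two successors by paths of copies. This gives a rooted tree with leaf set $I$ and at most two successors per node. By the running intersection property, for each edge at most $w$ variables occur in leaves on both of its sides.

Give weight 1 to the leaves in $M$ and weight 0 to the others. The weight of a subtree is the total weight of its leaves. Put $p=(q+1)w$. As long as some node other than the root has a subtree of weight at least $p$, choose a lowest such node, cut off its subtree, and put a dummy leaf of weight $w$ in its place.

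Leaves weigh less than $p$ and nodes have at most two successors. So every piece cut off weighs less than $2p$, and so does the piece remaining at the end. Each cut lowers the weight of the remaining tree by at least $qw$. The number $c$ of cuts therefore satisfies $cw\le|M|/q$.

The clusters are the non-empty sets of factors in the pieces. A variable of $\partial J$ occurs on both sides of a cut edge incident to the piece of $J$. Hence $|Y|\le cw$ and $\sum_J|\partial J|\le2cw$, which gives 1 and 3. All cut edges incident to a piece, except the one above it, are represented in it by dummy leaves. So $\ell(J)\le2p+w$, which is 2. ∎

**Lemma 2** *Let $b,q,\sigma$ be positive integers with*

$$\Bigl(1+\frac2q\Bigr)\frac{\sigma}{b}+(2q+3)w\le\frac{\sigma}{k}.\tag{3.1}$$

*Let $I$ be a non-empty set of factors and let $S\subseteq d(I)$ with $|S|\le\sigma$. Then the factors in $I$ have a rooted exact join tree whose root label contains $S$, in which every node has at most $b$ successors and carries between $1$ and $(1+1/q)\sigma$ factors.*

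*Proof.* We use induction on $|I|$. Choose a non-empty $M\subseteq I$ with $|M|\le\sigma$ and $S\subseteq d(M)$, and apply Lemma 1. For each $X\in Y$ choose a factor $j(X)\in I$ whose domain contains $X$. The root receives the factors

$$F=M\cup\{j(X):X\in Y\}$$

and the label $d(F)$. Then $|F|\le(1+1/q)\sigma$ and $S\cup Y\subseteq d(F)$. If $F=I$ we are done.

We claim that every cluster $J$ satisfies

$$|d(J)\cap d(F)|\le k\,\ell(J).\tag{3.2}$$

Let $Z\in d(J)\cap s_j$ with $j\in F$. If $j\notin J$, then $Z\in\partial J$ and $Z\in s_{j(Z)}$. If $j\in J$, then either $j\in M\cap J$, or $j=j(X)$ for some $X\in Y\cap d(J)=\partial J$. In each case $Z$ occurs in a factor of $(M\cap J)\cup\{j(X):X\in\partial J\}$. This set has at most $\ell(J)$ members, which proves (3.2).

Distribute the clusters over $b$ groups, always adding the next cluster to a group whose sum of $\ell$ is currently least. By Lemma 1, the final sum in each group is at most the left side of (3.1). Let $K$ be the set of factors in one group. By (3.1) and (3.2), the set

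$$S_K=d(K\setminus F)\cap d(F)$$

has at most $\sigma$ elements. Whenever $K\setminus F$ is non-empty, apply the induction hypothesis to $K\setminus F$ and $S_K$, and make the root of the resulting tree a successor of our root.

It remains to check the running intersection property. A variable occurring in two groups lies in $Y\subseteq d(F)$. A variable of $d(F)$ that occurs in $K\setminus F$ lies in $S_K$, and hence in the root label of the corresponding subtree. So the nodes containing any given variable are connected. ∎

*Proof of Theorem 1.* Apply Lemma 2 to the set of all factors, with $S=x$. Both

$$(b,q,\sigma)=(6k,\ 1,\ 10kw)\qquad\text{and}\qquad(b,q,\sigma)=\bigl(k+1,\ 4k,\ 2k(k+1)(8k+3)w\bigr)$$

satisfy (3.1) with equality. The first choice gives at most $20kw$ factors per node. The second gives at most

$$\tfrac12(4k+1)(k+1)(8k+3)\,w\le33k^3w$$

factors per node, since $k\ge2$. Each factor contributes at most $k$ variables to its label, and the degree is at most $b+1$. Every step of the recursion takes polynomial time and places at least one factor, so there are at most $n$ steps. ∎

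For fixed arity, exactness thus costs only a constant factor in width. We turn next to the dependence on $k$.

## 4 The Width of Exact Join Trees

The construction loses a factor $k$ twice. A separating variable brings a whole factor into a label, and each variable of that factor may require a further factor at the next node. Both losses can occur together.

**Theorem 2** *For all $2\le k\le w$ there is a factorization of arity $k$ that has a covering join tree of width at most $w$, and all of whose exact join trees have width at least $wk^2/1728$.*

### 4.1 Strands, Hubs and Links

Let $\rho,\delta\ge1$ be integers. Put $q=2^\delta$ and $h=\rho+q\rho(\delta+1)$. The words over $\{0,1\}$ of length at most $h$ form a complete binary tree. For $|u|<h$, let $\hat u=u10\cdots0$ be the word of length $h$ obtained by appending a one and then zeros. The mapping $u\mapsto\hat u$ is injective.

**Definition 4** The graph $G(\rho,q)$ consists of the following parts.

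- *Strands.* There is a vertex $(u,\tau)$ for every word $u$ and $1\le\tau\le\rho$. It is joined to $(u,\tau+1)$, $(u0,\tau)$ and $(u1,\tau)$, whenever these exist.
- *Hubs.* There is a vertex $[u]$ for every word with $\delta+1\le|u|<h$. It is joined to the $\rho$ vertices $(\hat u,\tau)$.
- *Links.* For every word $v$ with $|v|+\delta+1<h$ and every word $y$ of length $\delta$, the hubs $[v0y]$ and $[v1y]$ are joined. These $q$ edges are the *links of $v$*.

Every hub lies on exactly one link, and different hubs have no strand neighbor in common. The maximum degree is at most $\max(5,\rho+1)$.

**Lemma 3** *A factorization of $G(\rho,q)$ of arity $k$ has a covering join tree of width at most $\max(k,4\rho+3q)$.*

*Proof.* In the binary tree of words, place $(u,\tau)$ at $u$ and $[u]$ at $\hat u$. Put every edge of the graph into the labels along the path between the places of its ends. Attach each factor to its place as a new leaf, labeled with its domain. This is a covering join tree.

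The label of a word $u$ contains at most $4\rho$ edges that are not links. It contains a link $[v0y][v1y]$ only if $v$ is a prefix of $u$ and $u$ is a prefix of $\widehat{v0y}$ or $\widehat{v1y}$. Let $e=|u|-|v|$.

- For $e=0$ there are at most $q$ such links.
- For $1\le e\le\delta+1$, the word $u$ determines $v$ and the first $e-1$ letters of $y$. This leaves at most $2^{\delta-e+1}$ links, hence at most $2q-1$ for all these $e$ together.
- For $e>\delta+1$ we have $u=u'10\cdots0$, where $[u']$ is an end of the link. Since $u$ determines $u'$, there is at most one such link.

So the label contains at most $3q$ links. ∎

### 4.2 The Lower Bound

Separating the graph requires cutting many links. Each cut link costs a hub, and the many neighbors of these hubs crowd into one node.

**Lemma 4** *Every tree-partition of $G=G(\rho,q)$ maps at least $q\rho/6$ vertices to some node.*

*Proof.* Suppose that every node carries at most $t<q\rho/6$ vertices. Choose a centroid, that is, a node $i$ such that each branch of the tree at $i$ carries at most half of the $2^h$ vertices $(u,1)$ with $|u|=h$. Let $A$ be the set of vertices mapped to $i$.

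A component $C$ of $G-A$ is carried by a single branch. Its vertices with a neighbor in $A$ are all mapped to the neighbor of $i$ in that branch. Hence:

- **(P1)** $C$ contains at most half of the vertices $(u,1)$ with $|u|=h$.
- **(P2)** At most $t$ vertices of $C$ have a neighbor in $A$.

*Coloring the words.* The lengths $\rho,\dots,h-1$ split into $q\rho$ intervals of $\delta+1$ consecutive numbers. Since $|A|<q\rho$, one of these intervals, say $L,\dots,L+\delta$, is such that $A$ contains no $(u,\tau)$ with $L\le|u|\le L+\delta$.

Let $u_0$ be a word of length $L$. The vertices $(u,\tau)$ with $u$ extending $u_0$ and $|u|\le L+\delta$ form a connected set disjoint from $A$. We call the component of $G-A$ containing them the *color* of $u_0$ and of all its extensions.

For a word $z$ of length $L+\delta$, let $\nu(z)$ be the number of vertices $(u,\tau)\in A$ such that $u$ extends $z$. Then $\sum_z\nu(z)\le t$. Suppose that $u$ has length $h$ and extends $z$. The $\rho$ paths from $(u,\tau)$ up to $(z,\tau)$ are disjoint, so

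$$\text{at least }\rho-\nu(z)\text{ of the vertices }(u,\tau)\text{ lie in the color of }u.\tag{4.1}$$

As $L\ge\rho$, we have $t<2^{L+\delta}/6$. So more than half of the words $z$ have $\nu(z)=0$. By (4.1) and (P1), the number $m$ of colors is at least two.

*Critical links.* Call $z$ *blocked* if $\nu(z)>\rho/2$. Fewer than $q/3$ words are blocked. Give the hub $[u]$ the color of $\hat u$, and call it *good* if the prefix of $\hat u$ of length $L+\delta$ is not blocked. By (4.1), a good hub has at least $\rho/2$ strand neighbors in its color.

Call a link *critical* if its ends are good and have different colors. A critical link has an end in $A$, since otherwise it would connect two components of $G-A$.

*Counting.* Fix a color $C$. Let $v$ be a longest word that has extensions of length $L$ both of color $C$ and of another color. It exists because $m\ge2$, and $|v|<L$. By maximality, for one of the words $v0,v1$ all extensions of length $L$ have color $C$, and for the other none has.

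Since $|v|+\delta+1\le L+\delta<h$, the $q$ links of $v$ exist, and each has exactly one end of color $C$. The $2q$ words $v0y,v1y$ are distinct and have a common length of at most $L+\delta$. So the words $\widehat{v0y},\widehat{v1y}$ have distinct prefixes of length $L+\delta$, and fewer than $q/3$ of the corresponding hubs fail to be good. Hence more than $2q/3$ critical links have an end of color $C$.

Summing over the colors counts each link at most twice, so there are more than $mq/3$ critical links. Links are pairwise disjoint. Therefore $A$ contains more than $mq/3$ good hubs, and more than $q/3$ of these have the same color. Their strand neighbors provide more than $(q/3)(\rho/2)>t$ vertices of that component with a neighbor in $A$. This contradicts (P2). ∎

*Proof of Theorem 2.* If $k<16$, take as domains all $k$-element subsets of a set of $w$ variables. A single node covers them. In any covering join tree, the subtrees belonging to the variables intersect pairwise and hence have a common node. So the width is at least $w\ge wk^2/1728$.

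If $k\ge16$, let $\rho=\lfloor k/8\rfloor$ and let $q$ be the largest power of two not exceeding $w/6$. Then

$$\rho\ge k/12,\qquad q\ge2,\qquad q>w/12,\qquad 4\rho+3q\le w.$$

Take the factorization of $G(\rho,q)$ in which private variables bring every domain to exactly $k$ elements. By Lemma 3 it has a covering join tree of width at most $w$.

The assignment mapping of an exact join tree is a tree-partition. By Lemma 4 some node carries at least $q\rho/6$ factors. Each variable occurs in at most two factors, so the label of this node has at least $kq\rho/12\ge wk^2/1728$ elements. ∎

This determines the width up to a constant. It remains to examine the degree.

## 5 The Degree of Exact Join Trees

Binary join trees, those of degree at most three, avoid redundant combinations in the Shenoy-Shafer architecture (Shenoy, 1997). A covering join tree is made binary by copying nodes, at no cost in width. For exact join trees, the degree $k+2$ of Theorem 1 cannot be lowered.

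**Theorem 3** *For all $k\ge2$ and $W\ge1$ there is a factorization of arity $k$ that has a covering join tree of width $k+1$, and all of whose exact join trees of degree at most $k+1$ have width greater than $W$.*

We compare growth rates, as Distel et al. (2026, Proposition 11) do for trees. A variable passed down to a successor needs a new factor there, which brings $k-1$ further variables. This causes growth at rate $k$, which a tree of degree $k+1$ can just absorb. The construction below forces, in addition, a fixed proportion of repetitions of variables among the nodes at each depth.

### 5.1 Chains

Fix $g\ge2$. A *chain* from a variable $X'$ to a variable $X$ is a sequence of $g$ domains of $k$ variables each. Consecutive domains share exactly one variable, and all other pairs are disjoint. The variable $X'$ lies only in the first domain, $X$ lies only in the last, and all other variables are new.

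**Definition 5** The factorization $\mathcal F(k,g)$ is built in generations. Start with a variable $X_0$ of generation 0 and a variable $X_1$ of generation 1, and put $\pi(X_1)=X_0$. For $\gamma=1,\dots,2g$ and every variable $X$ of generation $\gamma$, add $g$ chains from $\pi(X)$ to $X$. Their domains are the factors of generation $\gamma$. Their new variables $Z$ have generation $\gamma+1$ and $\pi(Z)=X$.

The generations of two variables in one factor differ by at most two.

**Lemma 5**

1. *$\mathcal F(k,g)$ has a covering join tree of width $k+1$.*
2. *Every set $J$ of factors with $1\le|J|<g$ satisfies $|d(J)|\ge(k-1)|J|+1$.*

*Proof.* 1. Begin with a node labeled $\{X_0,X_1\}$ and follow the construction. For a chain $s^1,\dots,s^g$ from $\pi(X)$ to $X$, form a path with labels $s^1\cup\{X\},\dots,s^g\cup\{X\}$. Attach its first node to a node containing $\pi(X)$ and $X$. This preserves the running intersection property. Every new variable $Z$ now shares a label with $\pi(Z)=X$, so the process can continue.

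2. The case $|J|=1$ is clear. Otherwise take a chain of highest generation that meets $J$. Its new variables occur in no member of $J$ outside the chain. Since $|J|<g$, some $j\in J$ on the chain is next to a factor of the chain that is not in $J$.

   Set aside the variable that $j$ shares with its other neighbor on the chain, or the end of the chain if there is no other neighbor. The remaining $k-1$ variables of $j$ occur in no other member of $J$. Remove $j$ and use induction. ∎

### 5.2 The Lower Bound

*Proof of Theorem 3.* Choose integers $L$ and $g$ with

$$(1+1/W)^L>2W,\qquad g>4Wk^L.$$

Suppose that $\mathcal F(k,g)$ has an exact join tree of degree at most $k+1$ and width at most $W$. Root it at a node whose label contains $X_0$. There are at most $2k^m$ nodes at depth $m$, and hence at most $4k^L$ nodes at depth at most $L$. Call these nodes, their labels and their factors *high*.

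Fewer than $g$ variables occur in high labels. There are also fewer than $g$ high factors, because any $g-1$ factors contain at least $g$ variables by Lemma 5.

*Old variables.* One of the $g$ pairs of generations $\{2,3\},\dots,\{2g,2g+1\}$, say $\{\gamma,\gamma+1\}$, has no variable in a high label. Call a variable *old* if its generation is less than $\gamma$. In particular $X_0$ and $X_1$ are old. A high factor that contains an old variable contains only old variables.

For each old $X\ne X_0$, select one of the $g$ chains from $\pi(X)$ to $X$ that has no high factor. Let $\Gamma$ be the set of factors on the selected chains. It has three properties:

- Every old variable occurs in $\Gamma$.
- Any two members of $\Gamma$ are connected by a sequence of members in which consecutive ones share a variable.
- A variable of $\Gamma$ that lies in a high label is old, since all variables of $\Gamma$ have generation at most $\gamma$.

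For $0\le m\le L$, let $f_m$ be the number of factors at depth at most $m$ that contain an old variable. Let $U_m$ be the set of old variables in labels at depth at most $m$. By exactness, $f_0\ge1$ and $U_m$ is the union of the domains of these $f_m$ factors. Lemma 5 gives

$$|U_m|\ge(k-1)f_m+1.\tag{5.1}$$

*An incidence graph.* Let $N_m$ be the set of nodes at depth exactly $m$ whose label contains an old variable. Let $H_m$ be the bipartite graph that joins $X\in U_m$ to $i\in N_m$ when $X\in\lambda(i)$. We claim that $H_m$ is connected.

Every $j\in\Gamma$ is assigned below a unique node $i(j)$ of depth $m$. If $X\in U_m\cap s_j$, the running intersection property gives $X\in\lambda(i(j))$. So every variable of $U_m$ is joined to some $i(j)$.

Suppose that $j,j'\in\Gamma$ share a variable $Z$ and that $i(j)\ne i(j')$. Then $Z$ lies in the labels of both $i(j)$ and $i(j')$. It is therefore old, and it connects these two nodes in $H_m$. It follows that all nodes $i(j)$ and all of $U_m$ lie in one component. Finally, every node of $N_m$ is joined to a variable of $U_m$. This proves the claim.

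*Growth.* Let $1\le m\le L$. Being connected, $H_m$ has at least $|U_m|+|N_m|-1$ edges. By exactness, each edge $(X,i)$ comes from a factor on $i$ that contains $X$, so there are at most $k(f_m-f_{m-1})$ edges. With (5.1) we obtain

$$f_m\ge kf_{m-1}+|N_m|.\tag{5.2}$$

Every variable of $U_m$ lies in the label of a node of $N_m$, so

$$W|N_m|\ge|U_m|\ge f_m.\tag{5.3}$$

Inequalities (5.2) and (5.3) give $|N_m|\ge kf_{m-1}/W$, and then $f_m\ge k(1+1/W)f_{m-1}$. Consequently

$$f_L\ge k^L(1+1/W)^L>2Wk^L\ge W|N_L|\ge f_L,$$

which is a contradiction. ∎

## 6 Queries and Graphs

Theorem 1 accommodates one query of at most $w$ variables. Queries contained in the domain of a factor are covered automatically. The theorem does not extend to arbitrary sets of queries.

**Example 2:** Take the domains $\{X_j,X_{j+1}\}$ for $1\le j<n$ and the queries $\{X_1,X_j\}$ for $2\le j\le n$. The path with labels $\{X_1,X_j,X_{j+1}\}$ covers all of them. But $X_1$ occurs in one factor only, hence in one label of an exact join tree. If all queries are covered, this label has $n$ elements.

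The results also apply to the graph decompositions mentioned in the introduction.

**Corollary 1**

1. *A graph of treewidth $t$ without isolated vertices has a tree decomposition of degree at most 4, with bags of at most $528(t+1)$ vertices, in which each vertex $v$ lies in at most $\deg(v)$ bags.*
2. *A graph of treewidth $t$ and maximum degree $\Delta\ge2$ has a tree-partition over a tree of degree at most $\Delta+2$, with at most $33(t+1)\Delta^4$ vertices per node.*
3. *For every power of two $q\ge2$, there is a graph whose line graph has treewidth less than $7q$, and all of whose tree-partitions map at least $q^2/6$ vertices to some node.*

*Proof.* For 1, apply the second part of Theorem 1 with the edges as domains, $k=2$ and $w=t+1$. In an exact join tree, a variable lies in no more labels than factors.

For 2, take the factorization of the graph without private variables. Replacing every vertex in a tree decomposition by its incident edges gives a covering join tree of width at most $(t+1)\Delta$. Apply the second part of Theorem 1 with $k=\Delta$.

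For 3, take $G(q,q)$ and apply Lemma 4. The labels of the words in the proof of Lemma 3 form a tree decomposition of its line graph with bags of size at most $7q$. ∎

The first two statements lower the degrees 6 of (Wood, 2025) and $4\Delta-1$ of (Distel et al., 2026), at the expense of larger bags and parts.

## 7 Conclusion

For a single query, covering can be avoided in every valuation algebra by regrouping the factors. In the worst case the width grows from $w$ to order $wk^2$. This is a constant factor for fixed arity, and it is cubic when the factors are as large as the labels. No bound in terms of $w$ and $k$ exists if the degree is limited to $k+1$, which includes binary join trees, or if an arbitrary set of covered queries must stay covered. In these cases covering is needed to keep the labels small.

We have not optimized the constants or the sizes of the examples. At the critical degree $k+2$, the worst-case width lies between $wk^2/1728$ and $33wk^4$, and its precise order remains open.
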